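\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bn}{\mathbf n}
\newcommand{\ba}{\mathbf a}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\gibbs}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\RPC}{RPC}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Computing the ancestors of a Gibbs sample\\ in zero-field mixed $p$-spin models}
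\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider mixed $p$-spin glasses on the hypercube with exponentially decaying coefficients, at any positive temperature and without external field. We show that the ancestors of a Gibbs sample in the ultrametric tree can be computed from that one sample and the Hamiltonian. For each $q$ in the support of the Parisi measure, an explicit iteration finds the ancestor at overlap $q$ to any fixed accuracy, with a number of gradient evaluations that does not depend on the dimension. Nothing is assumed about the type of replica symmetry breaking. We then use the iteration to prove, without genericity or perturbation, that the overlap array converges to the Ruelle cascade of the Parisi measure and that the spin distribution is given by a branching diffusion, in both cases up to independent signs when the model is even. This covers models with odd interactions, such as the pure $3$-spin model.
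\end{abstract}

\maketitle

\section{Introduction}

Fix real numbers $(\beta_p)_{p\ge2}$ with $0<\sum_p2^p\beta_p^2<\infty$, and consider the Hamiltonian
\begin{equation}\label{eq:H}
H(x)=\sum_{p\ge2}\beta_ph_p(x),\qquad
h_p(x)=N^{-(p-1)/2}\sum_{i_1,\dots,i_p\le N}g_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},
\end{equation}
whose couplings $g$ are independent standard Gaussians. We write $x\cdot y=N^{-1}\sum_ix_iy_i$ and $|x|^2=x\cdot x$. Then $H$ is smooth on $\{|x|\le1\}$ and has covariance $N\xi(x\cdot y)$, where $\xi(t)=\sum_p\beta_p^2t^p$. Let $G\propto e^{H}$ be the Gibbs measure on $\{\pm1\}^N$, so that the temperature is absorbed in $\xi$. We denote by $\gibbs{\cdot}$ the average over independent samples $\sigma^1,\sigma^2,\dots$ from $G$, and by $R_{\ell\ell'}=\sigma^\ell\cdot\sigma^{\ell'}$ their overlaps.

In the picture of M\'ezard and Virasoro \cite{MV}, the states of $G$ are the leaves of a tree. Each node carries a vector of magnetizations, and along a branch each coordinate of this vector follows a diffusion. The nodes between the root and a sample are its \emph{ancestors}. Much of this picture is known for \emph{generic} models, in which the constants and the monomials of $\xi$ span a dense subspace of $C([-1,1])$. Panchenko proved ultrametricity \cite{PanUlt} and identified the spin distribution \cite{PanSpin,PanBook}. Auffinger and Jagannath \cite{AJ} expressed that distribution through a branching diffusion and derived multiscale TAP equations from it. At finite $N$, ancestors appear in the work of Subag \cite{SubLand} and of Chen, Panchenko and Subag \cite{CPS} as barycenters of many samples and as near-maximizers of a TAP free energy. Neither description gives an efficient way to find the ancestors of a given sample.

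The motion \emph{away} from the root has been studied at length. Under full replica symmetry breaking it is carried out by the optimization algorithms of \cite{SubFol,Mon,EMS}, while overlap gaps obstruct large classes of algorithms \cite{GJ,HS}. The main purpose of this paper is to show that the motion \emph{toward} the root meets no obstruction. One sample and a bounded number of gradient evaluations give any of its ancestors to fixed accuracy, whatever the shape of the Parisi measure. To our knowledge this is new even for the Sherrington--Kirkpatrick model.

Our iteration is stable under small changes of $H$, and this allows us to remove the assumption of genericity from the theory above. For even $\xi$, the overlap array was recently determined by Aronow and Lopatto \cite{ALeven}. We determine it for every model \eqref{eq:H}.

\subsection{Main results}
The standard facts that we use are stated in the Appendix as (A1)--(A6). Let $\zeta$ be the Parisi measure of $\xi$, let $\cS$ be its support, and let $q_*=\max\cS$. Let $u$ solve the Parisi equation
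\[
u_t+\frac{\xi''(t)}2\big(u_{xx}+\zeta([0,t])u_x^2\big)=0,\qquad u(1,x)=\log\cosh x.
\]
Let $(Y_t)_{t\le1}$ be the continuous centered Gaussian process with covariance $\xi'(s\wedge t)$. The local field process is the solution of
\begin{equation}\label{eq:X}
dX_t=\xi''(t)\zeta([0,t])u_x(t,X_t)\,dt+dY_t,\qquad X_0=0,
\end{equation}
and the spin $S\in\{\pm1\}$ has conditional mean $\tanh X_1$ given $X$. Write $\bP_0$ for the law of $Y$, and set
\begin{equation}\label{eq:Lambda}
d\bP=\Lambda\,d\bP_0,\qquad \Lambda=\exp\Big(Y_1-\int u(t,Y_t)\,d\zeta(t)\Big),\qquad M_t=u_x(t,Y_t).
\end{equation}
By (A2), the law of $Y$ under $\bP$ is the law of $X$ given $S=1$. Since $(X,S)$ and $(-X,-S)$ have the same law, (A1) and (A3) give
\begin{equation}\label{eq:opt}
\bE M_t=t,\qquad \bE M_sM_t=s\wedge t,\qquad \xi''(t)\,\bE u_{xx}(t,Y_t)^2\le1\qquad(s,t\in\cS).
\end{equation}
From now on we keep $Y_t$ only for $t\in\cS\cup\{1\}$.

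A \emph{scheme} is a sequence of Lipschitz functions $f_k:\R^k\to[-1,1]$, $k\ge0$, with $f_0=1$. It defines random variables as follows. Put $n_0=1$ and $Z_0=Y_1$. For $k\ge1$, put $n_k=f_k(Z_0,\dots,Z_{k-1})$ and adjoin a variable $Z_k$ which, under $\bP_0$, is centered and jointly Gaussian with the previous ones, with
\begin{equation}\label{eq:cov}
\bE_0Z_kZ_j=\xi'(\bE n_kn_j)\quad(j\le k),\qquad \bE_0Z_kY_t=\xi'(\bE n_kM_t)\quad(t\in\cS).
\end{equation}
By \eqref{eq:opt}, the whole covariance is obtained by applying $\xi'$ to the entries of a Gram matrix, so it is positive semidefinite. We keep $d\bP=\Lambda\,d\bP_0$ on the enlarged space.

A scheme also defines an algorithm. Divide $\{1,\dots,N\}$ into $K\ge2$ blocks of size at most $\lceil N/K\rceil$, and let $B(i)$ be the block containing $i$. For a set $J$ of sites, define $\bn_k^J=\bn_k^J(H)\in[-1,1]^N$ recursively by
\begin{equation}\label{eq:alg}
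\bn_k^J(i)=1_{\{i\notin J\}}\,f_k\Big(\partial_iH\big(\bn_0^{J\cup B(i)}\big),\dots,\partial_iH\big(\bn_{k-1}^{J\cup B(i)}\big)\Big),
\end{equation}
and let $\bn_k=\bn_k^\emptyset$. By induction, $\bn_k^J$ depends only on the restriction of $H$ to $\{x:x_i=0\text{ for }i\in J\}$.

For $q\in\cS\setminus\{0\}$, the \emph{ancestor scheme at level $q$} is
\begin{equation}\label{eq:anc}
f_1=q,\qquad f_{k+1}(z_0,\dots,z_k)=\bE[M_q\mid Z_k=z_k]\quad(k\ge1).
\end{equation}
These functions depend only on $\xi$ and $q$, and we will see that they are Lipschitz. Let $\circ$ be the coordinatewise product and let $H^\sigma(x)=H(\sigma\circ x)$. The output of the algorithm on input $(H,\sigma)$ is
\[
A_q(\sigma)=A_q^{k,K}(\sigma)=\sigma\circ\bn_k(H^\sigma),
\]
and we set $A_0=0$. Computing $A_q(\sigma)$ takes at most $K^k$ evaluations of $\nabla H$ and $O(K^kN)$ evaluations of the scalar functions \eqref{eq:anc}. For a finite mixture, and with the latter counted at unit cost, this is linear in the number of couplings.

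Let $[x]_q=\max\{-q,\min\{x,q\}\}$. Our main result is the following.

\begin{thm}\label{thm:main}
For every model \eqref{eq:H}, all $q,q'\in\cS$ and $\ell\in\{1,2\}$,
\begin{align}
\lim_{k\to\infty}\limsup_{K\to\infty}\limsup_{N\to\infty}\ &\E\gibbs{\big|A_q(\sigma^1)\cdot\sigma^\ell-[R_{1\ell}]_q\big|}=0,\label{eq:main1}\\
\lim_{k\to\infty}\limsup_{K\to\infty}\limsup_{N\to\infty}\ &\E\gibbs{\big|A_q(\sigma^1)\cdot A_{q'}(\sigma^\ell)-[R_{1\ell}]_{q\wedge q'}\big|}=0.\label{eq:main2}
\end{align}
In the same iterated limit, for $q_1,\dots,q_d\in\cS$, the empirical law of $(\sigma_i,A_{q_1}(\sigma)_i,\dots,A_{q_d}(\sigma)_i)_{i\le N}$ converges in probability to the law of $(S,u_x(q_1,X_{q_1}),\dots,u_x(q_d,X_{q_d}))$.
\end{thm}

These relations identify $A_q(\sigma)$ as the ancestor of $\sigma$ at level $q$. By \eqref{eq:main2},
\[
|A_q(\sigma^1)-A_q(\sigma^2)|^2=2\big(q-[R_{12}]_q\big)+o(1).
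\]
Thus two samples, processed separately, return the same point precisely when their overlap is at least $q-o(1)$. Next, suppose that $L$ further samples have overlap at least $q-\eta$ with $\sigma^1$ and at most $q+\eta$ with each other. Then their barycenter is within squared distance $3\eta+1/L+o(1)$ of $A_q(\sigma^1)$. For $q=q_*$, the output is the magnetization of the pure state of $\sigma^1$.

Our second result concerns the Gibbs measure alone. Let $\RPC(\zeta)$ be the law of the overlap array of the Ruelle probability cascade associated with $\zeta$; see (A4).

\begin{thm}\label{thm:overlap}
Let $R^\infty$ have law $\RPC(\zeta)$. If $\beta_p\ne0$ for some odd $p$, then $(R_{\ell\ell'})_{\ell\neq\ell'}$ converges in law under $\E\gibbs{\cdot}$ to $(R^\infty_{\ell\ell'})$. If $\xi$ is even, it converges in law to $(\epsilon_\ell\epsilon_{\ell'}R^\infty_{\ell\ell'})$, where the $\epsilon_\ell$ are independent uniform signs, independent of $R^\infty$.
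\end{thm}

As an application, the representation of \cite{AJ} holds without genericity. Given $R^\infty$, with $R^\infty_{\ell\ell}=1$, let $(Y^\ell)$ be centered Gaussian processes with $\Cov(Y_s^\ell,Y_t^{\ell'})=\xi'(s\wedge t\wedge R^\infty_{\ell\ell'})$. Let $X^\ell$ solve \eqref{eq:X} driven by $Y^\ell$, and let the $S^\ell$ be conditionally independent signs with means $\tanh X_1^\ell$. Let $(S_i^\ell)_{\ell\ge1}$, $i\ge1$, be copies of $(S^\ell)_{\ell\geq1}$ that are independent given $R^\infty$.

\begin{cor}\label{cor:spins}
The array $(\sigma_i^\ell)$ converges in finite-dimensional distributions to $(S_i^\ell)$ if $\xi$ is not even, and to $(\epsilon_\ell S_i^\ell)$ if $\xi$ is even.
\end{cor}

\begin{rem}
The even case of Theorem \ref{thm:overlap} is not new \cite{ALeven}, though our proof does not use that work. The iteration \eqref{eq:alg} is a block version of the self-avoiding cavity iteration of Chen and Tang \cite{CT}. That iteration is related to the one of Bolthausen \cite{Bol}, whose convergence is governed by the de Almeida--Thouless condition. The last inequality in \eqref{eq:opt} plays the same role here. Those iterations start independently of the disorder, whereas ours starts from a Gibbs sample. For spherical models, Langevin dynamics with a Gibbs initial condition were studied by Dembo and Subag \cite{DS}. The log-concavity of the disorder given a spin configuration, which we use in Section \ref{sec:all}, is also exploited in \cite{ALquant}.
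\end{rem}

The key observation is that the density \eqref{eq:Lambda} is log-concave. In Section \ref{sec:infinite} we combine this with \eqref{eq:opt} to show that $n_k\to M_q$. In Section \ref{sec:generic} we show that the variables $n_k$ describe the vectors $\bn_k$ for a small generic perturbation of $H$. We remove the perturbation in Section \ref{sec:all} and prove the main results in Section \ref{sec:proofs}.

\section{The iteration at infinite particle number}\label{sec:infinite}

The last inequality in \eqref{eq:opt} can be an equality. For this reason we need a strict form of the Gaussian Poincar\'e inequality. Let $W$ be a standard Gaussian, and let
\[
\omega(v)=\min\Big\{\frac v2,\ \E\big(\sqrt{v/2}\,|W|-2\big)_+^2\Big\}.
\]
This function is nondecreasing, and it is positive for $v>0$.

\begin{lem}\label{lem:poincare}
If $F:\R\to[-1,1]$ is Lipschitz and $v=\Var F(W)$, then $v+\omega(v)\le\E F'(W)^2$.
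\end{lem}

\begin{proof}
Write $F(W)=\E F(W)+aW+\Delta$, where $\Delta$ collects the Hermite components of degree at least two. Then $v=a^2+\E\Delta^2$ and $\E F'(W)^2\ge a^2+2\E\Delta^2=v+\E\Delta^2$. If $\E\Delta^2\ge v/2$, we are done. Otherwise $a^2\ge v/2$, and we use $|\Delta|\ge(|aW|-2)_+$.
\end{proof}

\begin{prop}\label{prop:converge}
Let $q\in\cS\setminus\{0\}$. The functions \eqref{eq:anc} are Lipschitz, and $e_k=\bE(n_k-M_q)^2\to0$.
\end{prop}

\begin{proof}
For $k\ge1$, $n_k$ is a conditional expectation of $M_q$; note that $n_1=q=\bE M_q$. Hence
\[
\bE n_k^2=\bE n_kM_q=q-e_k\ge q^2.
\]
By \eqref{eq:cov}, $\bE_0Z_k^2=\bE_0Z_kY_q=\xi'(q-e_k)>0$. Under $\bP_0$ we can therefore write
\[
Y_q=Z_k+s_kW,\qquad s_k^2=\xi'(q)-\xi'(q-e_k)\le\xi''(q)e_k,
\]
with $W$ a standard Gaussian independent of $Z_k$. We can also write $Y_t=a_tZ_k+b_tW+\tilde Y_t$, where $a$ and $b$ are bounded and continuous, and $\tilde Y$ is independent of $(Z_k,W)$. Let
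\[
\bar\Lambda(z,w)=\bE_0[\Lambda\mid Z_k=z,\,W=w].
\]
By (A1), $\log\Lambda$ is a concave function of $Y$, and it is $2$-Lipschitz in the supremum norm. It follows that $\log\bar\Lambda$ is Lipschitz. It is also concave, by Pr\'ekopa's theorem that marginals of log-concave functions are log-concave. (To apply the theorem in finite dimension, replace the integral in \eqref{eq:Lambda} by Riemann sums and use $\Lambda\le e^{Y_1}$.)

Under $\bP$, given $Z_k=z$, the variable $W$ has density proportional to $\bar\Lambda(z,w)e^{-w^2/2}$. Thus
\[
\bE[M_q\mid Z_k=z]=\frac{\int u_x(q,z+s_kw)\bar\Lambda(z,w)e^{-w^2/2}\,dw}{\int\bar\Lambda(z,w)e^{-w^2/2}\,dw}.
\]
This is Lipschitz in $z$, because $u_x(q,\cdot)$ is bounded and both it and $\log\bar\Lambda$ are Lipschitz.

By Caffarelli's theorem \cite{Caf}, a probability measure with a log-concave density with respect to the standard Gaussian is the image of the standard Gaussian under a $1$-Lipschitz map. Let $T_z$ be this map for the conditional law of $W$. We apply Lemma \ref{lem:poincare} to $F=u_x(q,z+s_kT_z(\cdot))$. With $V_k=\Var_{\bP}(M_q\mid Z_k)$, it gives
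\[
V_k+\omega(V_k)\le s_k^2\,\bE[u_{xx}(q,Y_q)^2\mid Z_k].
\]
Since $\bE V_k=e_{k+1}$, taking expectations and using \eqref{eq:opt} yields
\begin{equation}\label{eq:contract}
e_{k+1}+\bE\,\omega(V_k)\le\xi''(q)\,\bE u_{xx}(q,Y_q)^2\;e_k\le e_k.
\end{equation}
Hence $\sum_k\bE\,\omega(V_k)<\infty$, and $V_k\to0$ in probability. As $V_k\le1$, we conclude that $e_k\to0$.
\end{proof}

\begin{rem}
When $\xi''(q)\bE u_{xx}(q,Y_q)^2<1$, \eqref{eq:contract} shows that $e_k$ decays geometrically.
\end{rem}

\section{Cavity equations for nearly generic models}\label{sec:generic}

\subsection{Preliminaries}
Let $\tilde H$ be an independent Hamiltonian of the form \eqref{eq:H} with coefficients $2^{-p}$, $p\ge2$. For $\eps>0$, the model $H+\eps\tilde H$ is generic, and by (A3) its Parisi measure tends to $\zeta$ as $\eps\to0$. By (A4), (A5) and a diagonal argument, we can fix $\eps_N\to0$, with $\eps_N\ge1/N$, such that
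\[
H^\flat=H+\eps_N\tilde H
\]
has the following property: the overlap array of the system with two sites removed converges in law to $\RPC(\zeta)$. Here, removing a site means setting its coordinate to zero. Let $G^\flat$ be the Gibbs measure of $H^\flat$.

In this section and the next, the number of blocks is any sequence $K=K_N\to\infty$ with $K_N\le\log(1/\eps_N)$. A bounded nonnegative quantity that tends to zero along all such sequences also tends to zero under $\limsup_K\limsup_N$. We call a deterministic set $J=J_N$ of sites \emph{small} if it has $o(N)$ elements.

The law of the couplings is invariant under $H\mapsto H^\sigma$. Consequently, under $\E\gibbs{\cdot}$, the sample $\sigma^1$ is uniform and independent of $(H^{\sigma^1},\sigma^1\circ\sigma^2,\sigma^1\circ\sigma^3,\dots)$. We may therefore condition on $\sigma^1=\one=(1,\dots,1)$. The couplings of $H$ and $\tilde H$ then have the law
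\begin{equation}\label{eq:star}
d\PP^*=2^NG(\one)\,d\PP,
\end{equation}
and $\sigma^2,\sigma^3,\dots$ are still independent samples from $G$. We define $\PP^\flat$ in the same way from $G^\flat$. Under $\E^\flat\gibbs{\cdot}$, the samples are drawn from $G^\flat$.

Fix a scheme, and let $c_k(r)=\bE n_kM_r$ for $r\in\cS$. This function is continuous and vanishes at $0\in\cS$. We extend it to a continuous odd function on $[-1,1]$.

\begin{prop}\label{prop:generic}
Run \eqref{eq:alg} on $H^\flat$. Under $\E^\flat\gibbs{\cdot}$, the overlap $R_{12}=\one\cdot\sigma^2$ converges in law to $\zeta$. Moreover, for all $j,k$ and all small $J,J'$, the following limits hold in probability:
\begin{gather}
\bn_j^J\cdot\bn_k^{J'}\to\bE n_jn_k,\label{eq:SE1}\\
\bn_k^J\cdot\sigma^2-c_k(R_{12})\to0.\label{eq:SE2}
\end{gather}
\end{prop}

\subsection{Proof of Proposition \ref{prop:generic}}
The induction step is the next lemma. It extends the cavity computation of \cite{PanBook,AJ} to the fields seen by the algorithm.

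\begin{lem}\label{lem:cavity}
Suppose that \eqref{eq:SE1} and \eqref{eq:SE2} hold for indices less than $k$. Let $j_1,\dots,j_d<k$, let $J_1,\dots,J_d$ be small, and set
\[
z_i=\big(\partial_iH^\flat(\bn_{j_m}^{J_m\cup B(i)})\big)_{m\le d},\qquad Z=(Z_{j_m})_{m\le d}.
\]
For bounded Lipschitz $F:\R^d\times\{\pm1\}\to\R$, let $\bar F(r)=\bE\sum_{s=\pm1}F(Z,s)(1+sM_r)/2$. Then, for two such functions $F,F'$ and continuous $\psi$, uniformly in $i\ne i'$,
\begin{equation}\label{eq:twosite}
\E^\flat\gibbs{\psi(R_{12})F(z_i,\sigma_i^2)F'(z_{i'},\sigma_{i'}^2)}\to\int\psi\bar F\bar F'\,d\zeta.
\end{equation}
\end{lem}

\begin{proof}
Fix arbitrary sequences of sites $i\neq i'$. We undo the conditioning on $\sigma^1$, and in this proof we write $H$ for $H^\flat$ and $\xi_N$ for its covariance function.

\emph{Step 1: removing the two sites.} Let $I$ consist of one or two sites, and let $\rho$ be $\sigma$ with the coordinates in $I$ set to zero. Let $\gibbs{\cdot}'$ be the Gibbs average for $H(\rho)$. The difference $H(\sigma)-H(\rho)$ involves only couplings with an index in $I$. It is thus independent of $\gibbs{\cdot}'$, and its variance is bounded. Let $w(\rho)$ be the average of $e^{H(\sigma)-H(\rho)}$ over the spins in $I$. The law of $(H,\rho^1,\rho^2)$ under $\E\gibbs{\cdot}$ has density $w(\rho^1)w(\rho^2)/(\gibbs{w}')^2$ with respect to its law under $\E\gibbs{\cdot}'$. By the Jensen and H\"older inequalities, this density and its inverse have bounded moments. Convergence in probability therefore has the same meaning under the two laws.

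Take first $I=\{i\}$. By \eqref{eq:SE1}, replacing $J_m\cup B(i)$ with $J_m'=J_m\cup B(i)\cup B(i')$ changes the vector $\bn_{j_m}$ by $o(1)$. Under $\E\gibbs{\cdot}'$, both vectors are independent of the process $\partial_iH$ on $\{x_i=0\}$, whose covariance is $\xi_N'(x\cdot x')$. So the replacement changes $z_i$ by $o(1)$ in probability. The same holds for $z_{i'}$.

Now take $I=\{i,i'\}$. For $a\in I$, let $y_a$ be the restriction of $\partial_aH$ to $\{x_i=x_{i'}=0\}$. Then
\[
H(\sigma)=H(\rho)+\sigma_iy_i(\rho)+\sigma_{i'}y_{i'}(\rho)+\mathrm{err}(\sigma).
\]
The four terms involve disjoint sets of couplings, and $\mathrm{err}(\sigma)$ has variance $O(1/N)$. Dropping it changes the Gibbs measure by $o(1)$ in expected total variation. The points $x^m=\rho^1\circ\bn_{j_m}^{J_m'}(H^{\rho^1})$ depend only on $\rho^1$ and on the couplings of the first term. Put $y_a^\ell=y_a(\rho^\ell)$, $\hat z_a=(y_a(x^m))_{m\le d}$, $F_i=F$ and $F_{i'}=F'$. Up to $o(1)$, the left side of \eqref{eq:twosite} equals
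\begin{equation}\label{eq:ratio}
\E\,\frac1{D^2}\gibbs{\psi(R_{12})\prod_{a\in I}\frac14\sum_{s,s'=\pm1}e^{sy_a^1+s'y_a^2}F_a(s\hat z_a,ss')}',\qquad D=\gibbs{\prod_{a\in I}\cosh y_a(\rho)}'.
\end{equation}

\emph{Step 2: passing to a cascade.} Let $D_L=L^{-1}\sum_{\ell=3}^{L+2}\prod_a\cosh y_a^\ell$. We have $D,D_L\ge1$ and $\E\gibbs{(D-D_L)^2}'\le C/L$. Replacing $D$ by $D_L$ inside the bracket thus changes \eqref{eq:ratio} by $O(L^{-1/2})$, uniformly in $N$. After this replacement we integrate out $y_i$ and $y_{i'}$. The result is the expectation of a bounded continuous function of $R_{12}$ and of the covariance matrix of $(y^1,\dots,y^{L+2},\hat z)$. By the hypothesis and the choice of $\eps_N$, this matrix converges in law, jointly with $R_{12}$, to
\begin{equation}\label{eq:limcov}
\begin{aligned}
\Cov(y^\ell,y^{\ell'})&=\xi'(R_{\ell\ell'}),&\Cov(\hat z_m,\hat z_{m'})&=\xi'(\bE n_{j_m}n_{j_{m'}}),\\
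\Cov(\hat z_m,y^1)&=\xi'(\bE n_{j_m}),&\Cov(\hat z_m,y^\ell)&=\xi'(c_{j_m}(R_{1\ell}))\quad(\ell\ge2),
\end{aligned}
\end{equation}
where $R$ has law $\RPC(\zeta)$ and $R_{\ell\ell}=1$.

Let $\zeta'$ be finitely supported in $\cS$, with atoms at $0$ and $q_*$. For $R$ of law $\RPC(\zeta')$, we realize \eqref{eq:limcov} on the cascade of (A6). Sample leaves $\alpha^\ell$, and let $y^\ell$ be $Y_{q_*}(\alpha^\ell)$ plus an independent centered Gaussian of variance $\xi'(1)-\xi'(q_*)$. Under $\bP_0$, write $Z$ as a linear function of $Z_0$ and $(Y_t)_{t\in\operatorname{supp}\zeta'}$ plus an independent Gaussian vector. Define $\hat z$ by the same formula from $y^1$ and the path $Y(\alpha^1)$. By \eqref{eq:cov}, the covariances are those in \eqref{eq:limcov}.

Let $\mathcal I(\zeta')$ be the expression \eqref{eq:ratio} for two independent copies of these variables, with
\[
D=\sum_\alpha w_\alpha\exp\sum_{a\in I}u(q_*,Y^a_{q_*}(\alpha)).
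\]
The same approximation by $D_L$ holds uniformly in $\zeta'$. By the continuity statement in (A4), it remains to prove that $\mathcal I(\zeta')$ tends to the right side of \eqref{eq:twosite} as $\zeta'\to\zeta$.

\emph{Step 3: the cascade computation.} Let $u'$ solve the Parisi equation for $\zeta'$, and note that $u'(q_*,\cdot)=u(q_*,\cdot)$. By (A6), we can remove $D^{-2}$ from $\mathcal I(\zeta')$ if we make two changes. We divide the factor of replica $\ell$ at site $a$ by $\exp u(q_*,Y^a_{q_*}(\alpha^\ell))$, and we then replace each $Y^a$ by a branching local field process $X^a$ for $\zeta'$. Now $R_{12}$ has law $\zeta'$, and the two sites are independent given $R_{12}=r$.

Consider one site. Integrating out $y^2$ gives $s'$ the mean $\tanh X_{q_*}(\alpha^2)$. By the martingale property, its conditional mean given the path of $\alpha^1$ is $u_x'(r,X_r(\alpha^1))$. By (A2), that path together with $(s,y^1)$ has density
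\[
\tfrac12\exp\Big(sZ_0-\int u'(t,Y_t)\,d\zeta'(t)\Big)
\]
with respect to $\bP_0$ and counting measure in $s$. Since $u'$ is even in $x$, the two values of $s$ contribute equally. The factor of the site is therefore
\[
\bE_0\Big[e^{Z_0-\int u'(t,Y_t)\,d\zeta'(t)}\sum_{s'=\pm1}F(Z,s')\frac{1+s'u'_x(r,Y_r)}2\Big].
\]
By (A1), the continuity of $Y$ and dominated convergence, this tends to $\bar F(r)$ as $\zeta'\to\zeta$, uniformly in $r\in\cS$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:generic}}]
For $d=0$ the lemma needs no hypothesis, and it shows that $R_{12}$ converges in law to $\zeta$. Since $c_0(r)=r$ on $\cS$, both \eqref{eq:SE1} and \eqref{eq:SE2} hold for the index $0$. Suppose that they hold for indices less than $k$. Extend $\bar F$ continuously to $[-1,1]$. Expanding the square and using \eqref{eq:twosite}, we find that
\[
\frac1N\sum_iF(z_i,\sigma_i^2)-\bar F(R_{12})\to0\quad\text{in }L^2.
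\]
For $j\le k$ and $i\notin J\cup J'$, both $\bn_j^J(i)\bn_k^{J'}(i)$ and $\bn_k^J(i)\sigma_i^2$ have the form $F(z_i,\sigma_i^2)$. The corresponding functions $\bar F$ are $\bE n_jn_k$ and $c_k$. This completes the induction.
\end{proof}

\section{Removing the perturbation}\label{sec:all}

\subsection{Stability of the iteration}
Let
\[
\|H\|=\sup_{|x|\le1}\Big(N^{-1}|H(x)|+|\nabla H(x)|+\|\nabla^2H(x)\|_{\mathrm{op}}\Big).
\]
By the Cauchy--Schwarz inequality, changing the couplings by a vector of Euclidean length $\delta$ changes each of $H$, $\tilde H$ and $h_p$ by at most $C\delta/\sqrt N$ in this norm. A standard Gaussian $p$-tensor has expected injective norm at most $Cp\sqrt N$. Together with Gaussian concentration, this shows that $\|H\|$, $\|\tilde H\|$ and $\|h_p\|$ have moments of every order bounded uniformly in $N$. These norms are invariant under $H\mapsto H^\sigma$, so they have the same laws under $\PP$, $\PP^*$ and $\PP^\flat$. Constants below may depend on the scheme, but not on $N$ or $K$.

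\begin{lem}\label{lem:lip}
For any two Hamiltonians, $|\bn_k^J(H)-\bn_k^J(H')|\le C_kK^k(1+\|H\|)^k\|H-H'\|$.
\end{lem}

\begin{proof}
On the unit ball, $|\nabla H(x)-\nabla H'(x')|\le\|H\|\,|x-x'|+\|H-H'\|$. Apply this to the at most $kK$ gradients in \eqref{eq:alg}, and use induction.
\end{proof}

\begin{lem}\label{lem:T2}
Let $Q$ be a law for the couplings whose density with respect to $\PP$ is a function of $(H(\sigma),\tilde H(\sigma))_{\sigma\in\{\pm1\}^N}$. There is a coupling of $g\sim\PP^*$ and $\bar g\sim Q$ with $\E\|g-\bar g\|_2^2\le2\KL(Q\,|\,\PP^*)$, where $\|\cdot\|_2$ is the Euclidean norm and $\KL$ is relative entropy.
\end{lem}

\begin{proof}
Both densities depend only on the projection of the couplings onto a finite-dimensional subspace. We take the orthogonal components to be equal. On the subspace, the density \eqref{eq:star} is log-concave, because the logarithm of the partition function is convex. The claim is then Talagrand's transport inequality, which holds with this constant for every measure that has a log-concave density with respect to the standard Gaussian \cite{OV}.
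\end{proof}

These lemmas transfer statistics of a single replica from $H^\flat$ to $H$. Integration by parts then gives certain moments of the other replicas.

\begin{prop}\label{prop:moments}
Run \eqref{eq:alg} on $H$. Then \eqref{eq:SE1} holds under $\PP^*$. Moreover, let $\beta_p\ne0$, and let $\ba=\sum_{j\le k}\alpha_j\bn_j$ and $a=\sum_{j\le k}\alpha_jn_j$. For $m\ge1$ and uniformly bounded functions $\varphi=\varphi_N(\sigma^2,\dots,\sigma^m)$,
\begin{equation}\label{eq:moments}
\E^*\gibbs{\varphi\,\Big(m(\ba\cdot\sigma^{m+1})^p-\sum_{\ell=2}^m(\ba\cdot\sigma^\ell)^p-\int(\bE aM_r)^p\,d\zeta(r)\Big)}\to0.
\end{equation}
\end{prop}

\begin{proof}
Write $\eps=\eps_N$ and $\theta=\eps^{1/4}$, and note that $K^k\theta\to0$ for every $k$. We have
\begin{equation}\label{eq:KL}
\KL(\PP^\flat\,|\,\PP^*)=\E^\flat\log\frac{G^\flat(\one)}{G(\one)}\le2N\,\E^\flat\|H^\flat-H\|\le C\eps N.
\end{equation}
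By the two lemmas, $\bn_k^J(H)$ under $\PP^*$ and $\bn_k^J(H^\flat)$ under $\PP^\flat$ can be coupled at expected distance $O(K^k\sqrt\eps)$. The same coupling works for all $k$ and $J$, so \eqref{eq:SE1} follows from Proposition \ref{prop:generic}.

For \eqref{eq:moments}, we may assume that $\sum_j|\alpha_j|\le1$ and $1\le\varphi\le2$. Let $h'$ be an independent copy of $h_p$, with couplings $g'$, and set
\[
\hat\ba=\ba(H+\theta\beta_ph'),\qquad U=\frac1N\big(h_p(\hat\ba)-\theta^{-1}h'(\hat\ba)\big).
\]
For each index $\mathbf i=(i_1,\dots,i_p)$, the vector $\hat\ba$ depends on $(g_{\mathbf i},g'_{\mathbf i})$ only through $g_{\mathbf i}+\theta g'_{\mathbf i}$. It is therefore not differentiated when we integrate by parts in the independent Gaussian $g_{\mathbf i}-\theta^{-1}g_{\mathbf i}'$. Only the Gibbs weights contribute, including the one in \eqref{eq:star}. With $\sigma^1=\one$, we obtain
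\begin{equation}\label{eq:IBP}
\E^*\big[U\gibbs{\varphi}\big]=\beta_p\,\E^*\gibbs{\varphi\,\Big(\sum_{\ell=1}^m(\hat\ba\cdot\sigma^\ell)^p-m(\hat\ba\cdot\sigma^{m+1})^p\Big)}.
\end{equation}
The same identity holds under $\E^\flat$. By Lemma \ref{lem:lip}, $\hat\ba$ is within $O(K^k\theta)$ of both $\ba(H)$ and $\ba(H^\flat)$ in expectation. The case $m=1$ under $\E^\flat$ and Proposition \ref{prop:generic} now give
\begin{equation}\label{eq:Uflat}
\E^\flat U\to\beta_p\Big((\bE a)^p-\int(\bE aM_r)^p\,d\zeta(r)\Big).
\end{equation}
Lemma \ref{lem:lip} also shows that, with the norms evaluated at $(g,g')$,
\[
|U(g,g')-U(\bar g,g')|\le C\theta^{-1}K^k\big(1+\|H\|+\|h_p\|+\|h'\|\big)^{k+1}\,\frac{\|g-\bar g\|_2}{\sqrt N}.
\]
Hence $|\E_QU-\E^*U|\le C\theta^{-1}K^k(\KL(Q\,|\,\PP^*)/N)^{1/2}$ for $Q$ as in Lemma \ref{lem:T2}. We use this for $Q=\PP^\flat$, and for the law $Q$ proportional to $\gibbs{\varphi}\PP^*$, whose relative entropy is at most $\log2$. In both cases the bound is $O(K^k\theta)$. Therefore
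\[
\E^*\big[U\gibbs{\varphi}\big]=\E^*\gibbs{\varphi}\;\E^\flat U+o(1).
\]
Combining this with \eqref{eq:IBP}, \eqref{eq:Uflat} and $\ba\cdot\one\to\bE a$ proves \eqref{eq:moments}.
\end{proof}

\subsection{The profile of a second replica}
In a pure model, \eqref{eq:moments} gives moments of only one order $p$. We compensate with the choice of $a$. At sites where the fields of the algorithm are very large, a second replica that is correlated with those fields is frozen. Testing on such sites turns the moments into moments of signs, and these determine a distribution.

\begin{prop}\label{prop:profile}
Run \eqref{eq:alg} on $H$. Under $\E^*\gibbs{\cdot}$, for each $k$, the empirical law of $(\bn_0(i),\dots,\bn_k(i))_{i\le N}$ converges in probability to the law of $(n_0,\dots,n_k)$, and
\[
\bn_k\cdot\sigma^2-c_k(R_{12})\to0\quad\text{in probability}.
\]
Moreover, $|R_{12}|$ converges in law to $\zeta$. If $\beta_p\ne0$ for some odd $p$, then so does $R_{12}$.
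\end{prop}

\begin{proof}
Each assertion involves finitely many of the functions $f_k$, so we are free to choose the later ones. We arrange that, for every $d$, they include a family of functions of $(z_0,\dots,z_d)$ that is closed under absolute values and uniformly dense in $C_c(\R^{d+1};[-1,1])$. Let $Z=(Z_j)_{j\ge0}$ and $\cG=\sigma(Z)$. The variables $n_k$ are then $L^1(\bP)$-dense in the unit ball of $L^\infty(\cG)$.

\emph{Step 1: the profile.} Let $z_i=(\partial_iH(\bn_j^{B(i)}))_{j\ge0}$. By \eqref{eq:SE1} with $j=0$, the finite-dimensional empirical laws of $(z_i)_{i\le N}$ converge in probability to those of $Z$. This proves the first assertion.

Let $T_k^N=\bn_k\cdot\sigma^2$, and pass to a subsequence along which $(T_k^N)_k$ converges in law to $(T_k)_k$. In the notation of Proposition \ref{prop:moments}, $|\ba\cdot\sigma^2|\le N^{-1}\sum_i|\ba(i)|\to\bE|a|$. Almost surely, then, $n_k\mapsto T_k$ extends to a linear functional of norm at most one on $L^1(\cG)$. So there is a random element $\tau$ of the unit ball of $L^\infty(\cG)$ such that $T_k=\bE n_k\tau$ for all $k$. We write $\E$ for the expectation over $\tau$.

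We will compare $\tau$ with $\tau'=\bE[M_r\mid\cG]$, where $r$ is random with law $\zeta$. By \eqref{eq:moments} with $m=1$, polarization and density, whenever $\beta_p\ne0$,
\begin{equation}\label{eq:polar}
\E\big[(\bE a\tau)^{p-1}\,\bE a'\tau\big]=\E\big[(\bE a\tau')^{p-1}\,\bE a'\tau'\big]\qquad\text{for all }a,a'\in L^1(\cG).
\end{equation}

\emph{Step 2: large fields.} Define bounded random sequences by $v_j=\xi'(\bE n_j\tau)$ and $v_j'=\xi'(\bE n_j\tau')$. For a summable sequence $b$, write $b(Z)=\sum_jb_jZ_j$ and $b(v)=\sum_jb_jv_j$. We claim that, almost surely, for all such $b$,
\begin{equation}\label{eq:tail}
\bE\big[(1\mp\tau)e^{b(Z)}\big]\le Ce^{\mp2b(v)}\,\bE e^{b(Z)},
\end{equation}
and that the same holds for $(\tau',v')$. We treat the upper signs; the lower signs are handled in the same way.

Suppose that $\sigma_i^2=-1$, and let $\hat\sigma$ be $\sigma^2$ with this spin flipped. Put
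\[
\hat H(x)=H(x)+N\xi(x\cdot\hat\sigma)-N\xi(x\cdot\sigma^2).
\]
This is a translation of the couplings by a vector of squared length $2N(\xi(1)-\xi(1-2/N))\le4\xi'(1)$. By the Cameron--Martin formula, it maps the measure $e^{H(\sigma^2)}d\PP$ to $e^{H(\hat\sigma)}d\PP$. The remaining factor in the joint density of $(H,\sigma^2)$ is $2^Ne^{H(\one)}(\sum_\sigma e^{H(\sigma)})^{-2}$. It changes by a factor of at most $e^{6\xi'(1)}$, since $|\hat H-H|\le2\xi'(1)$ on the cube.

The functions $\hat H$ and $H$ agree on $\{x_i=0\}$, so the vectors $\bn_j^{B(i)}$ do not change. The $j$-th coordinate of $z_i$ increases by exactly $2\xi'(\bn_j^{B(i)}\cdot\sigma^2)$. By \eqref{eq:SE1}, this equals $2v_j^N+o(1)$ in probability, uniformly in $i$, where $v_j^N=\xi'(T_j^N)$. By Lemma \ref{lem:lip}, each $T_j^N$ changes by $O(K^j/\sqrt N)=o(1)$. Thus, for nonnegative bounded Lipschitz functions $\psi$ and $F$ of finitely many coordinates,
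\[
\E^*\gibbs{\psi(T^N)(1-\sigma_i^2)F(z_i)}\le C\,\E^*\gibbs{\psi(T^N)F(z_i-2v^N)}+o(1),
\]
uniformly in $i$, with $C=2e^{6\xi'(1)}$. Take for $F$ a nonnegative member of the scheme, average over $i$, and let $N\to\infty$. Since $\psi$ is arbitrary, almost surely
\[
\bE[(1-\tau)F(Z)]\le C\,\bE F(Z-2v)
\]
for all these $F$. Uniform approximation and monotone convergence give \eqref{eq:tail} for finitely supported $b$. The general case follows by truncating $b$, as the exponentials converge in $L^1(\bP)$.

For $\tau'$, we use $1-M_r\le Ce^{-2Y_r}$ from (A1), which gives
\[
\bE\big[(1-\tau')e^{b(Z)}\big]\le C\,\bE_0\big[e^{-2Y_r}\Lambda e^{b(Z)}\big].
\]
Up to the constant $e^{2\xi'(r)}$, the factor $e^{-2Y_r}$ translates each Gaussian variable by $-2$ times its covariance with $Y_r$. By \eqref{eq:cov}, it translates $Z$ by $-2v'$, and it changes $\Lambda$ by a factor of at most $e^{4\xi'(1)}$. This proves the claim.

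Let $a_b=e^{b(Z)}/\bE e^{b(Z)}$. It follows from \eqref{eq:tail} that
\begin{equation}\label{eq:sign}
\lim_{L\to\infty}\bE\,a_{Lb}\,\tau=\sgn b(v)\qquad\text{whenever }b(v)\ne0.
\end{equation}
If $v=0$, then by density $\xi'$ vanishes on $[-\bE|\tau|,\bE|\tau|]$, and so $\tau=0$. The same two statements hold for $(\tau',v')$.

\emph{Step 3: identification.} Choose a summable $b$ with positive entries such that, almost surely, $b(v)\ne0$ on $\{v\ne0\}$ and $b(v')\ne0$ on $\{v'\ne0\}$. By Fubini's theorem, $b_j=2^{-j}U_j$ works for almost every sequence of independent uniform variables $U_j\in(0,1)$. Let $b'$ be finitely supported. For all but countably many $x\in\R$, the sequence $b'-xb$ has the same nonvanishing property.

Choose $p$ with $\beta_p\ne0$, taking it even if possible. If this is not possible, then $\xi'\ge0$ on $[-1,1]$, so $b(v)>0$ on $\{v\neq0\}$. In either case $(\sgn b(v))^{p-1}=\sgn b(v)$, and likewise for $v'$. Apply \eqref{eq:polar} with $a=a_{Lb}$ and $a'=a_{L(b'-xb)}$, and let $L\to\infty$. By \eqref{eq:sign} and bounded convergence,
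\[
\E\Big[\sgn\Big(\frac{b'(v)}{b(v)}-x\Big);\,v\ne0\Big]=\E\Big[\sgn\Big(\frac{b'(v')}{b(v')}-x\Big);\,v'\ne0\Big].
\]
Letting $x\to-\infty$ shows that $\{v\ne0\}$ and $\{v'\ne0\}$ have the same probability. The display then says that the two ratios have the same distribution function. By the Cram\'er--Wold theorem, the sequences $v/b(v)$ and $v'/b(v')$ have the same law, with the convention $0/0=0$.

We can therefore couple $\tau$ and $r$ so that $v=\kappa v'$ for a random $\kappa\ne0$. By density,
\[
\xi'(\bE n\tau)=\kappa\,\xi'(\bE n\tau')
\]
for every $n$ in the unit ball of $L^\infty(\cG)$. If $\bE n\tau'=0$, then applying this to $tn$, $0\le t\le1$, shows that $\bE n\tau=0$. Hence $\tau=\lambda\tau'$ for a random scalar $\lambda$. On $\{v\neq0\}$, \eqref{eq:sign} forces $|\lambda|=1$. On $\{v=0\}$, we may take $\lambda=1$.

We have shown that $T_k=\lambda c_k(r)$ for all $k$. In particular, the limit of $R_{12}$ is $T_0=\lambda r$, and $T_k=c_k(T_0)$. If $\beta_p\ne0$ for an odd $p$, then \eqref{eq:polar} with $a=a'=1$ reads $\E\lambda r^p=\E r^p$, so $\lambda=1$ on $\{r>0\}$. These conclusions do not depend on the subsequence.
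\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

Finitely many steps of finitely many schemes can be listed as a single scheme. This changes neither their vectors nor the joint law of each of them with $Y$. For the ancestor scheme at level $q$, \eqref{eq:opt} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:ck}
|c_k(r)-[r]_q|\le\sqrt{e_k}\qquad\text{whenever }|r|\in\cS.
\end{equation}
We need two more lemmas.

\begin{lem}\label{lem:abs}
The array $(|R_{\ell\ell'}|)$ converges in law to $\RPC(\zeta)$.
\end{lem}

\begin{proof}
Let $R$ be a subsequential limit of the overlap array. By Proposition \ref{prop:profile}, $|R_{12}|$ has law $\zeta$. Choose $p$ with $\beta_p\ne0$. If $p$ is odd, then $R_{12}\ge0$, so in all cases $[R_{12}]_q^p=(q\wedge|R_{12}|)^p$. Apply \eqref{eq:moments} with $a=n_k$ from the ancestor scheme at level $q$, and with $\varphi$ a continuous function of the overlaps of the first $m$ replicas. Use Proposition \ref{prop:profile} and \eqref{eq:ck}, and let $k\to\infty$. By Proposition \ref{prop:converge}, we find that $|R|$ satisfies \eqref{eq:GG} for $\psi(r)=(q\wedge r)^p$.

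As $q$ ranges over $\cS$, these functions and the constants span all functions on $\cS$ that are piecewise linear in $r^p$ with finitely many knots in $\cS$. Such functions are dense in $C(\cS)$, so $|R|$ satisfies all the Ghirlanda--Guerra identities. The same is then true of the positive semidefinite array $(R_{\ell\ell'}^2)$. By (A4), this array has the law of the entrywise square of an $\RPC(\zeta)$ array.
\end{proof}

\begin{lem}\label{lem:branch}
Let $R$ have law $\RPC(\zeta)$, let $q\in\cS$, and let $0<\eta<q\wedge(1-q)$. Almost surely, there are infinitely many $\ell$ such that $R_{1\ell}>q-\eta$ and $R_{\ell'\ell}\le q+\eta$ for all $\ell'<\ell$.
\end{lem}

\begin{proof}
Condition on the overlaps of the first $m$ replicas. For $t<1$, the relation $R_{\ell\ell'}>t$ divides these replicas into classes. By \eqref{eq:GG}, replica $m+1$ joins a given class of size $n$ with probability $(n-\zeta([0,t]))/m$. The class of the first replica at level $q-\eta$ is the union of some number $j\ge1$ of classes at level $q+\eta$. The probability of joining the former and none of the latter is
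\[
\frac{j\,\zeta([0,q+\eta])-\zeta([0,q-\eta])}m\ge\frac{\zeta((q-\eta,q+\eta])}m.
\]
On this event, $\ell=m+1$ has the required properties, by ultrametricity. The lower bound is not summable, so the conditional Borel--Cantelli lemma applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
For $\ell=1$, both \eqref{eq:main1} and \eqref{eq:main2} follow from \eqref{eq:SE1} under $\PP^*$, Proposition \ref{prop:converge} and \eqref{eq:opt}. For $\ell=2$, \eqref{eq:main1} follows from Proposition \ref{prop:profile} and \eqref{eq:ck}.

By Propositions \ref{prop:converge} and \ref{prop:profile}, the empirical law of $(\sigma_iA_{q_j}(\sigma)_i)_{j\le d}$ converges to the law of $(M_{q_j})_{j\le d}$ under $\bP$. These products are functions of $H^\sigma$, and $\sigma$ is uniform and independent of $H^\sigma$. This gives the last assertion of the theorem.

It remains to prove \eqref{eq:main2} for $\ell=2$. By symmetry we may assume that $0<q\le q'$. Suppose that it fails. We can then choose a sequence of triples $(k,K,N)$ along which its error stays bounded below, the errors in the relations already proved tend to zero, and the Gram array of $(\sigma^\ell,A_q(\sigma^\ell),A_{q'}(\sigma^\ell))_{\ell\ge1}$ converges in law. Realize the limit by random vectors $\sigma^\ell,A_q^\ell,A_{q'}^\ell$ in a Hilbert space. For $t\in\{q,q'\}$,
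\[
|A_t^\ell|^2=t,\qquad A_t^\ell\cdot\sigma^{\ell'}=[R_{\ell\ell'}]_t.
\]
By Lemma \ref{lem:abs}, we can apply Lemma \ref{lem:branch} to $|R|$. Let $3\le\ell_1<\dots<\ell_L$ be indices that it provides, and set
\[
\bar\sigma=\frac1L\sum_{j\le L}\sgn(R_{1\ell_j})\,\sigma^{\ell_j}.
\]
Then $|\bar\sigma|^2\le q+\eta+1/L$ and $\bar\sigma\cdot A_q^1\ge q-\eta$. Hence $|\bar\sigma-A_q^1|^2\le3\eta+1/L$. Since $|R_{2\ell_j}|\le q'+\eta$ for every $j$, we also have $|\bar\sigma\cdot A_{q'}^2-\bar\sigma\cdot\sigma^2|\le\eta$. Letting $L\to\infty$ and $\eta\to0$, we obtain
\[
A_q^1\cdot A_{q'}^2=A_q^1\cdot\sigma^2=[R_{12}]_q
\]
almost surely. This is a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:overlap}}]
Let $R$ be a subsequential limit. If $\xi$ is not even, then $R=|R|$ by Proposition \ref{prop:profile}, and the result is Lemma \ref{lem:abs}.

Suppose that $\xi$ is even, and fix $q\in\cS\setminus\{0\}$. Construct vectors $A_q^\ell$ jointly with $R$, as in the previous proof. By \eqref{eq:main2}, $A_q^\ell=\sgn(R_{\ell\ell'})A_q^{\ell'}$ whenever $|R_{\ell\ell'}|\ge q$. Thus $R_{12}R_{23}R_{31}>0$ when all three overlaps are at least $q$ in absolute value. Taking $q$ down to $\inf(\cS\setminus\{0\})$ shows that this holds whenever all three are nonzero. By ultrametricity, $R_{\ell\ell'}\ne0$ is an equivalence relation. Choosing signs relative to the first member of each class, we can write $R_{\ell\ell'}=s_\ell s_{\ell'}|R_{\ell\ell'}|$ with $s_\ell\in\{\pm1\}$.

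Finally, $G$ is invariant under $\sigma\mapsto-\sigma$. So $R$ has the same law as $(\epsilon_\ell\epsilon_{\ell'}R_{\ell\ell'})$ for independent uniform signs $\epsilon_\ell$. The signs $\epsilon_\ell s_\ell$ are again independent and uniform, and they are independent of $|R|$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:spins}}]
Removing $d$ sites from a system of size $N+d$ leaves the model \eqref{eq:H} with coefficients $\beta_p(1+d/N)^{-(p-1)/2}$. The proof of Theorem \ref{thm:overlap} applies to this model, with the same $H^\flat$. Indeed, $\|H^\flat-H\|$ is still $O(\eps_N)$ in every $L^s$. The factor $\beta_p$ in the proof of Proposition \ref{prop:moments}, and the function $\xi'$ in the spin flip of Proposition \ref{prop:profile}, change only by $o(1)$.

Now consider a joint moment of finitely many replicas at $d$ sites. We argue as in Steps 1 and 2 of Lemma \ref{lem:cavity}, with $d$ sites and without the fields $\hat z$. The moment is approximated, uniformly for large $N$, by expectations of continuous functions of the covariances $\xi'(R_{\ell\ell'})$ in the system with these sites removed. If $\xi$ is not even, that overlap array converges to $\RPC(\zeta)$. The limit of the moment is then the limit of the corresponding cascade expressions as $\zeta'\to\zeta$. By (A6), these are the moments of the array $(S_i^\ell)$ built from $\zeta'$. They converge to the moments of the array built from $\zeta$, by the continuity in (A4) and \cite[Lemma 3.3]{AJ}.

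If $\xi$ is even, then $\xi'$ is odd, and the limiting covariances are $\epsilon_\ell\epsilon_{\ell'}\xi'(R^\infty_{\ell\ell'})$. This multiplies the fields of replica $\ell$ by $\epsilon_\ell$. It leaves $D_L$ unchanged and multiplies the spins of that replica by $\epsilon_\ell$.
\end{proof}

\appendix
\section{Appendix}

\subsection{The Parisi equation and the local field process}
The first two facts hold for any probability measure $\zeta$ on $[0,1]$, with $q_*$ the maximum of its support.

\smallskip\noindent\textbf{(A1)} The function $u(t,\cdot)$ is smooth, even and nonnegative, with $|u_x|\le1$ and $0\le u_{xx}\le1$. For $t\ge q_*$, $u(t,x)=\log\cosh x+(\xi'(1)-\xi'(t))/2$. Weak convergence of $\zeta$ implies uniform convergence of $u$ and $u_x$. The process $u_x(t,X_t)$ is a martingale, from any starting point. See \cite{ACprop,ACuniq}. In particular, $u_x(t,x)=\E[\tanh X_1\mid X_t=x]$. Since the drift in \eqref{eq:X} is bounded and $1\mp\tanh y\le2e^{\mp2y}$, this gives $1\mp u_x(t,x)\le Ce^{\mp2x}$.

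\smallskip\noindent\textbf{(A2)} For $T\in[q_*,1]$, the law of $(X_t)_{t\le T}$ has density
\[
\exp\int_0^T\zeta([0,t])\,d\big(u(t,Y_t)\big)=\exp\Big(u(T,Y_T)-\int u(t,Y_t)\,d\zeta(t)\Big)
\]
with respect to the law of $(Y_t)_{t\le T}$. This is Girsanov's theorem; see \cite{JT} and the proof of \cite[Lemma 3.2]{AJ}.

\smallskip\noindent\textbf{(A3)} The Parisi measure is the unique minimizer \cite{ACuniq} of
\[
\zeta\mapsto u(0,0)-\frac12\int_0^1t\,\xi''(t)\zeta([0,t])\,dt.
\]
For the models $H+\eps\tilde H$, this functional is jointly continuous in $(\eps,\zeta)$, so the minimizer is continuous in $\eps$. One has $0\in\cS$ and $q_*<1$. For every $q\in\cS$,
\[
\E u_x(q,X_q)^2=q,\qquad\xi''(q)\,\E u_{xx}(q,X_q)^2\le1.
\]
See \cite[Theorems 1 and 5]{ACprop} and \cite[Proposition 1.1]{JT}.

\subsection{The Ghirlanda--Guerra identities and Ruelle cascades}
Let $R$ be a random symmetric array with entries in $[-1,1]$ and ones on the diagonal, whose law is invariant under finite permutations of the indices. It satisfies the \emph{Ghirlanda--Guerra identities} if, for all $m\ge1$, all bounded functions $\varphi$ of $(R_{\ell\ell'})_{\ell,\ell'\le m}$ and all continuous $\psi$,
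\begin{equation}\label{eq:GG}
m\,\E[\varphi\,\psi(R_{1,m+1})]=\E\varphi\;\E\psi(R_{12})+\sum_{\ell=2}^m\E[\varphi\,\psi(R_{1\ell})].
\end{equation}

\smallskip\noindent\textbf{(A4)} For each probability measure $\zeta$ on $[0,1]$, there is a unique law of a positive semidefinite array of this kind that satisfies \eqref{eq:GG} and has $R_{12}\sim\zeta$. We denote it by $\RPC(\zeta)$. It depends continuously on $\zeta$, and it is ultrametric: $R_{23}\ge R_{12}\wedge R_{13}$ almost surely. See \cite{PanUlt} and \cite[Chapter 2]{PanBook}.

\smallskip\noindent\textbf{(A5)} For a generic model with Parisi measure $\zeta$, the overlap array converges in law to $\RPC(\zeta)$. The same holds after a fixed number of sites are removed. See \cite[Chapter 3]{PanBook} and \cite[Section 2]{AJ}.

\smallskip\noindent\textbf{(A6)} Let $\zeta'$ have atoms $0=q_0<\dots<q_n=q_*$ and no other mass. Then $\RPC(\zeta')$ is obtained by sampling leaves $\alpha^\ell\in\mathbb N^n$ according to the cascade weights $(w_\alpha)$. The overlap $q(\alpha,\alpha')$ of two leaves is $q_j$ if their last common ancestor has depth $j$. Let $Y^a$, $a\le d$, be independent centered Gaussian processes, independent of the weights, with
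\[
\Cov\big(Y_s^a(\alpha),Y_t^a(\alpha')\big)=\xi'\big(s\wedge t\wedge q(\alpha,\alpha')\big).
\]
Let $X^a(\alpha)$ solve \eqref{eq:X} for $\zeta'$, driven by $Y^a(\alpha)$. Now sample leaves with probabilities proportional to $w_\alpha\prod_a\cosh Y^a_{q_*}(\alpha)$. Their overlaps and their fields $(Y_{q_j}^a(\alpha^\ell))$ have the same joint law as the overlaps and the fields $(X_{q_j}^a(\alpha^\ell))$ of leaves sampled according to $(w_\alpha)$. This is the Bolthausen--Sznitman invariance \cite{BS}; see \cite[Chapter 4]{PanBook} and \cite[Proposition 3.1 and Lemma 3.2]{AJ}.

\end{document}
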